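# Linear-Size Signal Mixing: Explicit Convolutional Representations of Vector Multisets

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregation module of a message passing network must compress $n$ neighbor features in $\mathbb R^d$ without confusing distinct neighborhoods. Sequential Signal Mixing Aggregation (SSMA) achieves this by convolving affine images of the features, with representation size $O(n^2d)$. Size $O(nd)$ is known for other aggregators, but the guarantees concern generic parameters, and direct evaluation takes time quadratic in $nd$.

We construct an explicit affine map whose sequential circular convolution separates all multisets with size $(2+\varepsilon)n(d+1)+O_\varepsilon(d\log 2n)$. This order is optimal, and the convolution can be computed in nearly linear time. We also show that the original SSMA filter remains separating when it is wrapped at logarithmically many prime widths. A variant gives an explicit separating set of $O(nd\log n)$ polynomials with integer coefficients.

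## 1 Introduction

Message passing graph neural networks update each node from the multiset of its neighbors' features. Their expressive power depends on whether this multiset survives aggregation. For continuous features, one therefore wants a permutation invariant map that is injective on multisets, has few outputs, and is cheap to evaluate.

Keren Taraday, David and Baskin [1] proposed to aggregate by convolution. Their main theorem [1, Theorem 4.2] gives an explicit affine map $\Phi$ for which

$$f_{conv}(X)=\Phi(X_1)\circledast\cdots\circledast\Phi(X_n)$$

separates multisets, with $m=(n+1)(n(d-1)+1)$ outputs. They list the quadratic dependence on $n$ as a limitation. On dense graphs they reduce the neighborhood before aggregating, which gives up separation.

Dimension counting suggests that $O(nd)$ random measurements should suffice. However, it does not name a choice of measurements that works, and random measurements have no structure that speeds up their evaluation.

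In this work we obtain linear size, explicit parameters and nearly linear running time together. The output of SSMA is the coefficient array of a polynomial in two variables. We evaluate the first variable at $O(d\log n)$ explicit frequencies and prove that most of them distinguish any given pair of multisets. At each frequency we then evaluate the second variable at only $O(n/\log n)$ roots of unity.

**Contributions.**

1. We reduce the size of the convolutional representation from $O(n^2d)$ to the optimal order $O(nd)$, using a closed-form affine map (Theorem 4.4).
2. We compute this representation with $O(nd\log^3(2nd))$ arithmetic operations. To our knowledge, no earlier separating representation combines linear size with nearly linear time.
3. We give a representation of size $O(nd\log n)$ with integer coefficients (Theorem 4.3). This order is optimal among constructions that only wrap the feature axis of SSMA.

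## 2 Preliminaries and related work

A permutation invariant map $f:\mathbb R^{n\times d}\to\mathbb R^m$ is *separating* if $f(X)=f(Y)$ implies that $X$ and $Y$ have the same multiset of rows. A continuous separating map is injective near a matrix with distinct rows, so invariance of domain forces $m\ge nd$.

We write $\zeta_q=e^{2\pi\mathrm i/q}$, and $\mathbb C[z]_{<h}$ for the polynomials of degree less than $h$. Throughout,

$$K=\lceil 4\log_2(2n)\rceil .$$

To a multiset $U=\{\!\{u_1,\dots,u_n\}\!\}$ in $\mathbb C[z]_{<h}$ we attach

$$p_U(t,z)=\prod_{i=1}^n\bigl(t-u_i(z)\bigr).$$

This polynomial determines $U$, which is its multiset of roots in the field $\mathbb C(z)$. Taking $u_i=\mathsf{Enc}(X_i)$, where $\mathsf{Enc}(x)=\sum_{j=1}^d x_jz^{j-1}$, gives the polynomial $p_X$ of [1]. It generalizes the scalar construction of DeepSets [2]. The *SSMA filter* of $x$ is the zero-padded coefficient matrix of $t-\mathsf{Enc}(x)$.

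For almost every choice of parameters, $2nd+1$ separators suffice [3, 4]. Sorting lowers this number to $(2n-1)d$ [5]. If entire sorted projections are kept, almost every list of $O(d\log n\log\log n)$ directions suffices. This was proved in the plane in [6], and in all dimensions by Lester and Sørensen [7], using lemmas of Hair and Sahai. We borrow from [6] the description of a collision by a family of perfect matchings.

Less is known about explicit polynomial separators. Cheap polarization [8] gives $O(n^2d)$ of them, the same order as SSMA. Reimers [9] pointed out the lack of small explicit sets and obtained $O(n\log n)$ for $d=2$.

The table compares these guarantees. Costs for earlier methods refer to direct evaluation, and tildes hide logarithmic factors.

| Representation | Size | Parameters | Operations |
|---|---|---|---|
| SSMA [1], $d\ge2$ | $\Theta(n^2d)$ | explicit integers | $\Omega(n^2d)$ |
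| Generic separators [3, 4] | $2nd+1$ | almost every | $\tilde O(n^2d^2)$ |
| Compressed sorting [5] | $(2n-1)d$ | almost every | $\tilde O(n^2d^2)$ |
| Sorted projections [7] | $O(nd\log n\log\log n)$ | almost every | $\tilde O(nd^2)$ |
| **Theorem 4.3(b)** | $(n+1)dK$ | explicit integers | $\tilde O(nd)$ |
| **Theorem 4.4** | $(2+\varepsilon)n(d+1)+O_\varepsilon(d\log 2n)$ | explicit roots of unity | $\tilde O_\varepsilon(nd)$ |

## 3 On the limits of wrapping the feature axis

SSMA pads its feature axis to width $n(d-1)+1$, so that the convolution never wraps around. A natural economy is to allow wrapping. Circular convolution of width $q$ computes $p_X$ modulo $z^q-1$. Several convolutions of different widths, which we call *heads*, compute several such residues.

All these residues are determined by $p_X$ modulo the product of the moduli. This limits what wrapping can achieve.

**Proposition 3.1.** *Let $d\ge3$, and let $g\in\mathbb R[z]$ be monic with $\deg g\le(d-2)\lfloor\log_2(2n)\rfloor$. There are distinct multisets $X,Y$ of $n$ vectors in $\mathbb R^d$ with $p_X\equiv p_Y\pmod g$.*

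This is the known hypercube obstruction [6], [5, Theorem 5], stated for polynomials. The proof is in Appendix A.1.

Wrapping alone therefore costs $\Omega(nd\log n)$ outputs. We first attain this bound, and then remove the logarithm by compressing the $t$ axis as well.

## 4 A convolutional representation of linear size

### 4.1 Warm-up: logarithmically many heads

Call $\omega\in\mathbb C$ a *blind frequency* for two multisets $U,U'$ if $p_U(t,\omega)=p_{U'}(t,\omega)$ as polynomials in $t$. Equivalently, evaluation at $\omega$ sends $U$ and $U'$ to the same multiset of numbers.

For $U\ne U'$, counting degrees bounds the number of blind frequencies by $n(h-1)$. A much smaller bound holds among frequencies that are arithmetically unrelated.

**Definition 4.1.** Pairwise disjoint sets $\Omega_1,\dots,\Omega_T\subset\mathbb C$, each of size $h$, are *independent blocks* if, for every $k$, no nonzero polynomial of degree less than $h$ over the field $\mathbb Q(\Omega_1\cup\dots\cup\Omega_{k-1})$ vanishes at a point of $\Omega_k$.

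For example, distinct primes $q_k>h$ give the independent blocks

$$\Omega_k=\{\zeta_{q_k},\zeta_{q_k}^2,\dots,\zeta_{q_k}^h\}.\tag{1}$$

Indeed, a primitive $q_k$-th root of unity has degree $q_k-1\ge h$ over $\mathbb Q(\zeta_{q_1\cdots q_{k-1}})$.

**Proposition 4.2.** *Let $U\ne U'$ be multisets of size $n$ in $\mathbb C[z]_{<h}$. Any family of independent blocks contains at most*

$$h\log_{6/5}(4n/3)<Kh$$

*blind frequencies for $U,U'$.*

To prove this, we associate a ring of polynomial tuples with the blind frequencies. Each fully blind block shrinks a dimension generating function of this ring by a constant factor, while the total possible shrinkage is only $O(n)$. The details are in Appendices A.2 and A.3.

**Theorem 4.3.** *Choose $g_1,\dots,g_K$ in either of the following ways:*

*(a) $g_k=z^{q_k}-1$, for distinct primes $q_k>d$;*

*(b) $g_k=z^d-\ell_k$, for distinct primes $\ell_k$ not dividing $d$.*

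*Then $X\mapsto(p_X\bmod g_k)_{k=1}^K$ is invariant and separating on $\mathbb R^{n\times d}$. Its outputs are polynomials in $X$ of degree at most $n$ with integer coefficients. In case (b) their number is $(n+1)dK$.*

The proof is in Appendix A.4.

In case (a), head $k$ is the 2D circular convolution of the unchanged SSMA filters, padded to shape $(n+1)\times q_k$. The smallest admissible primes give total size $O(nK(d+K\log K))$.

In case (b), entries are multiplied by $\ell_k$ when they wrap. Rescaling $z$ by $\ell_k^{1/d}$ turns this into ordinary circular convolution. By Proposition 3.1, the total width $dK$ is within a factor $4+o(1)$ of optimal as $n,d\to\infty$.

### 4.2 Removing the logarithm

> Must we store a whole polynomial in $t$ at every frequency?

We use a constant factor more frequencies than in Theorem 4.3, so that only a small fraction can be blind. We then spread $O(nd)$ evaluations evenly among them. We also encode pairs of real features as complex numbers, which saves a factor of two.

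> **The sampled DeepSets polynomial.** Given $0<\varepsilon\le1$, set
> $$h=\lceil d/2\rceil,\qquad s=\lceil6/\varepsilon\rceil,\qquad L=\left\lceil\frac{2n(s+1)}{s^2K}\right\rceil,\qquad M=(s+1)KhL.$$
> Encode $x\in\mathbb R^d$, with $x_{d+1}=0$, as
> $$u_x(z)=\sum_{j=1}^h(x_{2j-1}+\mathrm i\,x_{2j})z^{j-1}.$$
> Let $q_1<\dots<q_{(s+1)K}$ be the smallest primes above $h$. Let $z_1,\dots,z_M$ list the elements of the blocks (1), each repeated $L$ times. Let $a_1<\dots<a_M$ be the smallest primes exceeding both $q_{(s+1)K}$ and $(2n)^{s+1}+1$. Put
> $$\lambda_k(x)=\zeta_{a_k}-u_x(z_k).$$
> With $m=2M+1$, define the affine map $\Phi:\mathbb R^d\to\mathbb R^m$ by
> $$\Phi(x)_j=\frac2m\left(1+\operatorname{Re}\sum_{k=1}^M\lambda_k(x)\,\zeta_m^{jk}\right),\qquad 0\le j<m.\tag{2}$$

**Theorem 4.4 (main theorem).** *For all $n,d\ge1$ and $0<\varepsilon\le1$, the sequential circular convolution*

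$$f_{conv}(X)=\mathop{\circledast}_{x\in X}\Phi(x)$$

*is invariant and separates all multisets of at most $n$ vectors in $\mathbb R^d$. Its size satisfies*

$$m\le(2+\varepsilon)\,n\cdot2\lceil d/2\rceil+O(\varepsilon^{-1}d\log2n).$$

*For fixed $\varepsilon$, we have $m=O(nd)$, every root of unity in the construction has order polynomial in $n$ and $d$, and $f_{conv}$ can be evaluated with $O(nd\log^3(2nd))$ arithmetic operations.*

The convolution here is one-dimensional, so it has the form required in [1, Theorem 4.2] with $m_1=1$. The proof is in Appendix A.6, and the operation count is in Appendix B.

### 4.3 Why can roots of unity replace random parameters?

Suppose that our evaluation points admit a collision. Applying a field automorphism produces a collision for the conjugate evaluation points. Roots of unity of distinct prime orders can be conjugated independently, so every point of a large product grid would admit a collision. Bézout's inequality rules this out.

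**Lemma 4.5.** *Let $n,E,Q\ge1$ and $J>r\ge1$ be integers. Let $G_1,\dots,G_J\in\mathbb Q(\zeta_Q)[\xi_1,\dots,\xi_r,t]$ have total degree at most $n$ in $\xi$ and degree at most $E$ in $t$. Let $a_1,\dots,a_J$ be distinct primes not dividing $Q$, with*

$$a_j-1>2E(2n)^{r/(J-r)}.$$

*If $\xi\in\mathbb C^r$ satisfies $G_j(\xi,\zeta_{a_j})=0$ for every $j$, then $G_j(\xi,t)$ is the zero polynomial in $t$ for some $j$.*

The proof, in Appendix A.5, combines two classical ideas. The counting step is the correct test sequence argument of Heintz and Schnorr [10]. Comparing a Galois orbit with a degree bound goes back to Heintz and Sieveking [11].

The lemma can only be applied usefully to frequencies that are not blind. Proposition 4.2 supplies enough of them, even though the construction uses only $O_\varepsilon(d\log 2n)$ distinct frequencies. This small number is what makes fast evaluation possible.

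### 4.4 Practical considerations

**Shortest signals.** If size is the only concern, both $\varepsilon$ and the logarithmic term can be removed. The price is larger primes and the loss of our running time guarantee.

**Corollary 4.6.** *Let $h=\lceil d/2\rceil$ and $M=2nh+1$. In (2), use $\lambda_k(x)=\zeta_{a_k}^{nh}-u_x(\zeta_{a_k})$, where the $a_k$ are distinct primes above $2n^2h(2n)^{2nh}+1$. The resulting convolution separates all multisets of at most $n$ vectors. Its size is $4nh+3$, which equals $2nd+3$ for even $d$.*

**Varying neighborhoods.** The zero frequency of (2) is the constant $2$, so the convolution records the number of neighbors. One map therefore serves every node of degree at most $n$.

**Precision.** All statements concern exact arithmetic. We do not claim that Theorem 4.4 survives rounding its constants to machine precision. The coefficients in Theorem 4.3 need no rounding.

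## 5 Conclusion and discussion

Convolutional aggregation does not need size quadratic in the number of neighbors. An explicit affine map attains the optimal order $nd$, and its convolution can be computed in nearly linear time.

The leading term $2nd$ matches that of the best generic embeddings. We do not go below the count $(2n-1)d$ of [5], and our gain over those embeddings is in explicitness and running time. We also leave open whether an explicit convolution of size $O(nd)$ exists with integer coefficients of polynomial bit length. Proposition 3.1 shows that wrapping alone cannot provide one. Numerical conditioning and performance in trained networks are not studied here.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

Let $J=\lfloor\log_2(2n)\rfloor$. The monic irreducible real factors of $g$ have degree at most two. Collect them into groups, closing a group as soon as its degree is at least $d-2$. Each group has degree at most $d-1$, and there are at most $J$ groups. Thus $g=v_1\cdots v_J$ with monic $v_j\in\mathbb R[z]_{<d}$, where we allow $v_j=1$.

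Let $X$ consist of the coefficient vectors of the sums $\sum_{j\in I}v_j$ with $I\subseteq\{1,\dots,J\}$ of even size. Let $Y$ consist of those with $|I|$ odd. Both have size $2^{J-1}\le n$. They differ, since $0\in X$ and a nonempty sum of monic polynomials is nonzero.

Regard the $v_j$ temporarily as indeterminates. When $v_j=0$, adding or removing the index $j$ matches the even sums with the odd sums. Hence $p_X-p_Y$ is divisible by each $v_j$, and therefore by their product. Substituting back shows that $g$ divides $p_X-p_Y$. Adding the same zero vectors to both multisets brings their size to $n$ and preserves this divisibility. ∎

### A.2 Rings of matched polynomials and the contraction lemma

Fix a set $V$ of size $N$, a finite set $B\subset\mathbb C$, and a perfect matching $\mathcal M_\omega$ on $V$ for each $\omega\in B$. For $S\subseteq B$, define

$$R(S)=\bigl\{f\in\mathbb C[z]^V:\ f_v(\omega)=f_w(\omega)\text{ for all }\omega\in S,\ \{v,w\}\in\mathcal M_\omega\bigr\}.$$

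This is a ring of generalized splines in the sense of [12]. We need only that it is a $\mathbb C[z]$-module, contains the all-ones tuple $\mathbf 1$, and is closed under coordinatewise multiplication.

Let $R_D(S)$ be the subspace of tuples whose entries have degree at most $D$, with $R_{-1}(S)=0$. For a fixed $0<\theta<1$, put

$$H(S)=\sum_{D\ge0}\dim R_D(S)\,\theta^D.$$

The series converges, since $H(S)\le H(\emptyset)=N/(1-\theta)^2$.

**Lemma A.1.** *Let $\omega\in B\setminus S$. Suppose that some $y\in R_c(S)$ satisfies $y_v(\omega)\ne y_w(\omega)$ for every $\{v,w\}\in\mathcal M_\omega$. Then*

$$H(S\cup\{\omega\})\le\frac{1+\theta^{c+1}}{1+\theta^c}\,H(S).$$

*Proof.* Let $A_D=\{f(\omega):f\in R_D(S)\}\subseteq\mathbb C^V$. Since $\omega\notin S$, dividing a tuple by $z-\omega$ preserves the constraints at $S$. The kernel of evaluation on $R_D(S)$ is therefore $(z-\omega)R_{D-1}(S)$, and

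$$\dim A_D=\dim R_D(S)-\dim R_{D-1}(S).\tag{3}$$

Orient the edges of $\mathcal M_\omega$, and let $\partial$ send $\alpha\in\mathbb C^V$ to its vector of differences $\alpha_v-\alpha_w$ along these edges. By rank–nullity,

$$\rho_D:=\dim\partial A_D=\dim R_D(S)-\dim R_D(S\cup\{\omega\}).\tag{4}$$

Coordinatewise multiplication by $y(\omega)$ maps $A_D$ into $A_{D+c}$. Consider the linear map

$$A_D\longrightarrow\partial A_D\oplus\partial A_{D+c},\qquad \alpha\longmapsto\bigl(\partial\alpha,\ \partial(y(\omega)\alpha)\bigr).$$

If both components vanish, then on each edge $\alpha_v=\alpha_w$ and $(y_v(\omega)-y_w(\omega))\alpha_v=0$. The matching covers $V$, so $\alpha=0$. The map is thus injective, and

$$\dim A_D\le\rho_D+\rho_{D+c}.$$

Multiply by $\theta^D$ and sum over $D\ge0$. By (3) and (4),

$$(1-\theta)H(S)\le(1+\theta^{-c})\bigl(H(S)-H(S\cup\{\omega\})\bigr).$$

Rearranging proves the lemma. ∎

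### A.3 Proof of Proposition 4.2

Cancel the common elements of $U$ and $U'$. This removes a common monic factor from the two polynomials in $t$, so the blind frequencies do not change.

Index the remaining elements, with multiplicity, by disjoint sets $V_+$ and $V_-$. Put $V=V_+\cup V_-$, so that $2\le N=|V|\le2n$. The elements form a tuple $u\in(\mathbb C[z]_{<h})^V$ with

$$u_v\ne u_w\qquad(v\in V_+,\ w\in V_-).\tag{5}$$

Let $B$ be the set of blind frequencies in the blocks. For each $\omega\in B$, choose a perfect matching $\mathcal M_\omega$ between $V_+$ and $V_-$ that pairs equal values at $\omega$. Then $u\in R(B)$. Set $\theta=2^{-1/h}$.

**The effect of one block.** Fix $k$, and put

$$S=B\cap(\Omega_1\cup\dots\cup\Omega_{k-1}),\qquad \mathbb F=\mathbb Q(\Omega_1\cup\dots\cup\Omega_{k-1}).$$

The space $R_{h-1}(S)$ is defined by linear equations over $\mathbb F$, so it has a basis with coefficients in $\mathbb F$. It contains $u$. By (5), for each $v\in V_+$ and $w\in V_-$, the polynomial identity $y_v=y_w$ therefore defines a proper subspace of the solutions over $\mathbb F$.

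A vector space over an infinite field is not a finite union of proper subspaces. Hence there is $y\in R_{h-1}(S)$, with coefficients in $\mathbb F$, such that $y_v\ne y_w$ for all these pairs. Definition 4.1 now gives

$$y_v(\omega)\ne y_w(\omega)\qquad(v\in V_+,\ w\in V_-,\ \omega\in\Omega_k).$$

Write $B\cap\Omega_k=\{\omega_1,\dots,\omega_b\}$, where $0\le b\le h$. For $1\le j\le b$, the tuple

$$y^{(j)}=y\prod_{i<j}(z-\omega_i)$$

belongs to $R_{h+j-1}(S\cup\{\omega_1,\dots,\omega_{j-1}\})$. At $\omega_j$ it takes different values at the two ends of every edge of $\mathcal M_{\omega_j}$. Apply Lemma A.1 successively with $c=h+j-1$. The factors telescope:

$$\frac{H(S\cup\{\omega_1,\dots,\omega_b\})}{H(S)}\le\frac{1+\theta^{h+b}}{1+\theta^h}=\frac{2+2^{-b/h}}3\le\left(\frac56\right)^{b/h}.$$

The last inequality follows from the convexity of $x\mapsto\log(2+2^{-x})$ on $[0,1]$.

**Combining the blocks.** Multiplying over $k$ yields

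$$H(B)\le\frac{2n}{(1-\theta)^2}\left(\frac56\right)^{|B|/h}.$$

On the other hand, $R(B)$ contains $z^j\mathbf 1$ and $z^ju$ for all $j\ge0$. These tuples are linearly independent by (5), and their degrees are at most $j$ and $j+h$ respectively. Thus

$$H(B)\ge\frac{1+\theta^h}{(1-\theta)^2}=\frac{3/2}{(1-\theta)^2}.$$

Comparing the two bounds gives $(6/5)^{|B|/h}\le4n/3$. Finally, $(6/5)^4>2$, so $\log_{6/5}(4n/3)<4\log_2(2n)\le K$. ∎

### A.4 Proof of Theorem 4.3

Invariance, the degree bound and integrality hold for the coefficients of $p_X$. They are preserved by reduction modulo a monic polynomial in $\mathbb Z[z]$.

For separation, take $h=d$. We find independent blocks $\Omega_k$ consisting of roots of $g_k$. In case (a), use (1).

In case (b), let $\Omega_k$ contain all $d$ roots of $z^d-\ell_k$. These sets are disjoint. For $j<k$, the discriminant $\pm d^d\ell_j^{d-1}$ of $g_j$ is not divisible by $\ell_k$. Hence $\ell_k$ is unramified in the splitting field of each earlier $g_j$, and so in their compositum $\mathbb F$. Eisenstein's criterion, applied at a prime of $\mathbb F$ above $\ell_k$, shows that $z^d-\ell_k$ is irreducible over $\mathbb F$. The blocks are therefore independent.

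If two distinct multisets had equal residues in all heads, then all $Kd$ frequencies in these blocks would be blind. This contradicts Proposition 4.2. ∎

### A.5 Proof of Lemma 4.5

We use Bézout's inequality in the following form [13, Theorem I.7.7]. Let $C\subseteq\mathbb C^r$ be an irreducible closed variety, and let $G$ be a polynomial of degree at most $n$ that does not vanish identically on $C$. Then the irreducible components of $C\cap\{G=0\}$, if any, have dimension $\dim C-1$, and their degrees sum to at most $n\deg C$.

Let

$$\mathcal U=\{\xi\in\mathbb C^r:\ G_j(\xi,t)\not\equiv0\text{ for every }j\}.$$

We may assume $\mathcal U\ne\emptyset$. Let $T_j$ be the set of primitive $a_j$-th roots of unity. Call $\tau\in\prod_jT_j$ *bad* if some $\xi\in\mathcal U$ satisfies $G_j(\xi,\tau_j)=0$ for every $j$. We must show that $(\zeta_{a_j})_j$ is not bad.

**Some tuple is not bad.** Put $\eta=E/\min_j(a_j-1)$, so that $2\eta<(2n)^{-r/(J-r)}<1$. Give an irreducible variety $C$ the weight

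$$w(C)=\deg C\cdot(n/\eta)^{\dim C}\ge1.$$

Choose the $\tau_j\in T_j$ independently and uniformly. We maintain a finite list of irreducible varieties, starting with $\mathbb C^r$. At step $j$, replace each $C$ in the list by those components of $C\cap\{G_j(\cdot,\tau_j)=0\}$ that meet $\mathcal U$. After step $j$, the list covers every point of $\mathcal U$ that satisfies the first $j$ equations.

Condition on the earlier steps, and fix $C$ in the list and a point $\xi\in C\cap\mathcal U$. The nonzero polynomial $G_j(\xi,t)$ has at most $E$ roots. So $G_j(\cdot,\tau_j)$ vanishes on all of $C$ with probability at most $\eta$, in which case $C$ keeps its weight. Otherwise, Bézout's inequality bounds the total weight of its replacements by $\eta\,w(C)$.

Each step therefore multiplies the expected total weight by at most $2\eta$. If $\tau$ is bad, the final list is nonempty and has weight at least one. Markov's inequality gives

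$$\Pr[\tau\text{ is bad}]\le(n/\eta)^r(2\eta)^J=(2n)^r(2\eta)^{J-r}<1.$$

**If our tuple is bad, every tuple is bad.** Suppose that $(\zeta_{a_j})_j$ is bad, with witness $\xi\in\mathcal U$. Fix any $\tau\in\prod_jT_j$. Since $Q,a_1,\dots,a_J$ are pairwise coprime,

$$\operatorname{Gal}\bigl(\mathbb Q(\zeta_{Qa_1\cdots a_J})/\mathbb Q(\zeta_Q)\bigr)\cong\prod_j(\mathbb Z/a_j\mathbb Z)^\times.$$

Some element of this group sends $\zeta_{a_j}$ to $\tau_j$ for every $j$. Extend it to a field automorphism $\sigma$ of $\mathbb C$.

The automorphism $\sigma$ fixes the coefficients of each $G_j$, so $G_j(\sigma\xi,\tau_j)=0$. The coefficients of $G_j(\sigma\xi,t)$ are the images under $\sigma$ of those of $G_j(\xi,t)$, so $\sigma\xi\in\mathcal U$. Thus every $\tau$ is bad, contradicting the first part. ∎

### A.6 Proofs of Theorem 4.4 and Corollary 4.6

**The spectrum.** By (2), the Fourier coefficient $\sum_j\Phi(x)_j\zeta_m^{-jk}$ equals $2$ for $k=0$, and equals $\lambda_k(x)$ for $1\le k\le M$. Write $U(X)=\{\!\{u_x:x\in X\}\!\}$. By the convolution theorem, the corresponding Fourier coefficients of $f_{conv}(X)$ are

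$$2^{|X|}\qquad\text{and}\qquad p_{U(X)}(\zeta_{a_k},z_k).\tag{6}$$

Invariance follows from the commutativity of convolution.

**Separation.** Suppose that $X\ne Y$ and $f_{conv}(X)=f_{conv}(Y)$. By (6), $|X|=|Y|$. Adding the same elements to both, we may assume that this size is $n$. The encoding is injective, so $U(X)\ne U(Y)$.

Put $r=2nh$, and let $\xi\in\mathbb C^r$ list the coefficients of the $2n$ encoded polynomials. Then

$$p_{U(X)}(t,z)-p_{U(Y)}(t,z)=F(\xi,t,z)$$

for a fixed integer polynomial $F$, of total degree at most $n$ in $\xi$ and degree at most $n$ in $t$.

The construction uses $(s+1)Kh$ frequencies. By Proposition 4.2, fewer than $Kh$ of them are blind for $U(X),U(Y)$. Let $I$ be the set of indices $k$ for which $z_k$ is not blind. Then

$$J:=|I|\ge sKhL\ge(1+1/s)\,r,$$

so $r/(J-r)\le s$.

Apply Lemma 4.5 to the polynomials $G_k=F(\,\cdot\,,\,\cdot\,,z_k)$ for $k\in I$, with $E=n$ and $Q=\prod_jq_j$. The primes $a_k$ do not divide $Q$, and

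$$a_k-1>(2n)^{s+1}\ge2n(2n)^{r/(J-r)}.$$

By (6), $G_k(\xi,\zeta_{a_k})=0$ for every $k\in I$. The lemma gives $G_k(\xi,t)\equiv0$ for some $k\in I$. This says that $z_k$ is blind, contrary to the definition of $I$.

**Size.** The definition of $L$ gives $M\le2(1+1/s)^2nh+(s+1)Kh$. Since $2(1+1/s)^2\le2+6/s\le2+\varepsilon$,

$$m=2M+1\le(2+\varepsilon)\,n\cdot2h+2(s+1)Kh+1.$$

This is the stated bound. The construction uses at most $2M$ primes, and $h\le M$. By Chebyshev's estimates, all of them are $O((2n)^{s+1}+M\log M)$. Together with Appendix B, this proves Theorem 4.4. ∎

**Proof of Corollary 4.6.** A collision again reduces to two distinct multisets of size $n$, so that $F(\xi,t,z)\not\equiv0$. The degree of $F$ in $z$ is less than $nh$. Substituting $(t^{nh},t)$ for $(t,z)$ therefore sends distinct monomials to distinct powers of $t$, and

$$G(\xi,t):=F(\xi,t^{nh},t)\not\equiv0.$$

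Each factor $t^{nh}-u_x(t)$ has degree $nh$, so $\deg_tG\le n^2h$. The collision gives $G(\xi,\zeta_{a_k})=0$ for all $k$. This contradicts Lemma 4.5 with $Q=1$, $r=2nh$, $J=r+1$, $E=n^2h$ and every $G_k=G$. ∎

## Appendix B. Complexity analysis

We count arithmetic operations over $\mathbb C$, treating the roots of unity as precomputed constants. Multiplying $N$ linear factors, evaluating a polynomial of degree at most $N$ at $N$ points, and interpolating at $N$ points each cost $O(N\log^2 2N)$ operations [14, Chapter 10]. A Fourier transform of any length $m$ costs $O(m\log m)$ [15].

The convolution of Theorem 4.4 can be computed without forming the individual signals $\Phi(X_i)$:

1. **Local evaluation.** Evaluate each $u_{X_i}$ on each of the $(s+1)K$ blocks. This costs $O(sKnh\log^2 2h)$.
2. **Product aggregation.** At each of the $(s+1)Kh$ frequencies $\omega$, expand $\prod_i(t-u_{X_i}(\omega))$. This costs $O(sKnh\log^2 2n)$.
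3. **Sampling.** Evaluate each product at its $L$ assigned roots of unity. Since $K\ge4$, we have $L\le n$, so this also costs $O(sKnh\log^2 2n)$.
4. **Inverse transform.** Complete the spectrum (6) by conjugate symmetry and transform back. This costs $O(m\log m)$.

For fixed $\varepsilon$, the total is $O(nd\log^3(2nd))$.

For Theorem 4.3(b), perform the first two steps at the precomputed roots of the $g_k$, and then interpolate each coefficient of $t$. The same bound results.
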